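\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\df}{\;:=\;}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\Exp}{\mathrm{E}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ophi}{\overline{\varphi}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Relative Value Iteration for Degenerate Diffusions]
{Relative Value Iteration for Degenerate\\
Asymptotically Flat Diffusions\\ with Semiconcave Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the relative value iteration converges for asymptotically flat
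controlled diffusions without any nondegeneracy assumption.
The diffusion matrix is bounded, and may be controlled or identically zero.
The coefficients have bounded, H\"older continuous derivatives in the state,
the running cost is Lipschitz and semiconcave in the state, and the initial
condition is Lipschitz.
Neither controllability nor convexity in the minimizing control is required.
The result covers ergodic control, zero-sum games in which the maximizer acts
through the noise and has a smooth, strongly concave payoff, and risk-sensitive
control.
In the last case every positive risk parameter is allowed if the diffusion matrix
does not depend on the state, and an explicit bound is imposed otherwise.
The time increments of the iteration decay at an algebraic rate, whose exponent
is optimal among dimension-free estimates.
Two planar examples show that for general asymptotically flat zero-sum games
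the iteration can be periodic.
\end{abstract}

\maketitle

\section{Introduction}
This paper concerns the relative value iteration for controlled diffusions whose
noise is degenerate.
The scheme goes back to White \cite{White}.
It was formulated for diffusions in \cite{AB12}, and was carried over to zero-sum
games and to risk-sensitive control in \cite{ABK13}.
These papers, and the later work on near-monotone costs \cite{ABK14},
risk-sensitive criteria \cite{AB20} and rates of convergence \cite{AnuguPang,HMR},
assume a nondegenerate diffusion matrix.
In all of them it is the noise that rules out persistent oscillations.

The risk-sensitive part of \cite{ABK13} also assumes asymptotic flatness, a
contraction property designed for degenerate diffusions \cite{BasakBhatt}.
We ask whether this property can replace nondegeneracy.
Conditions of this type are known to give a solution of the ergodic equation,
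and to keep the value iteration bounded; see \cite[Chapter~7]{ABG} and \cite{CFP}
for control, and \cite{LLLZ} for games.
Convergence is obtained in \cite{CFP} only under further hypotheses on the
solution of the ergodic equation and on its optimal feedback.
The convergence theorems for first order and degenerate Hamilton--Jacobi
equations known to us rest on some form of strict convexity of the Hamiltonian
\cite{BarlesSoug,CGMT,Fathi,LeyNguyen}, or on a structure which makes the solution
monotone in time on a set of optimal rest points \cite{NR}.
Neither is available in a general control problem.
With finitely many actions, for instance, the Hamiltonian is piecewise linear.

We show that asymptotic flatness does give convergence, provided that the data
have slightly more than Lipschitz regularity in the state.
The informal reason is this.
A flat system forgets its initial state, so a lasting oscillation has to be
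driven by the control.
The same control can be replayed at a slightly different speed, and the loss from
doing so is of higher order in the change of speed.
Over a long horizon the phase of the oscillation can therefore be shifted almost
for free.

Section~2 describes the model and solves the ergodic equation.
Section~3 contains the main result, Theorem~\ref{T3.1}.
It gives convergence from every Lipschitz initial condition when the diffusion
matrix is bounded, the coefficients have bounded H\"older derivatives, and the
running payoff is Lipschitz and semiconcave.
Section~4 applies it to risk-sensitive control, with a bound on the risk parameter
that is void when the diffusion matrix does not depend on the state.
Section~5 shows that convergence fails for Lipschitz costs and for general games,
and that our rate for the increments cannot be improved uniformly in the dimension.

The proof uses several ideas from earlier work.
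Mixing the solution with a small multiple of a stationary solution is in the spirit
of Barles and Souganidis \cite{BarlesSoug}.
The maximum principle in three space variables comes from the semiconcavity estimate
of Ishii and Lions \cite{IshiiLions}.
Time changes were used in \cite{BCQ} to prove semiconcavity in time on a finite
horizon.
Our contribution is an estimate, Lemma~\ref{L3.1}, in which flatness takes over the
role of strict convexity.

\section{Problem Description}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Hilbert--Schmidt
norm.
The Lipschitz constant of a function in the state variable, uniform in its other
arguments, is denoted by $\Lip$.
We set
\[
\cV(x)\df 1+|x|^2\,,\qquad \|g\|_{\cV}\df\sup_{x\in\R^d}\frac{|g(x)|}{\cV(x)}\,.
\]
Throughout, $\alpha\in(0,1]$, $c>0$, $K\ge1$ and $k\ge0$ are constants, and
$p:=1+\alpha$.

\subsection{State dynamics}
Let $U$ be a compact metric space, and let $b\colon\R^d\times U\to\R^d$ and
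$\sigma\colon\R^d\times U\to\R^{d\times m}$ be continuous.
The state obeys
\begin{equation}\label{sde}
\D X_t\;=\;\bigl(b(X_t,u_t)+\sigma(X_t,u_t)w_t\bigr)\,\D t
+\sigma(X_t,u_t)\,\D W_t\,,
\end{equation}
where $W$ is a standard Wiener process in $\R^m$.
The minimizer chooses the $U$-valued process $u$, and the maximizer chooses the
$\R^m$-valued process $w$, with $|w_t|\le k$.
Both processes are progressively measurable.
Ordinary control corresponds to $k=0$.
Put $b^{w}:=b+\sigma w$, and
\[
L^{u,w}g(x)\df\tfrac12\tr\bigl(\sigma\sigma\transp(x,u)\nabla^2g(x)\bigr)
+b^{w}(x,u)\cdot\nabla g(x)\,,\qquad L^u\df L^{u,0}\,.
\]

\smallskip
\noindent\emph{Assumptions on the Data:}
\begin{itemize}
\item[(A1)]
We have $|b(0,u)|\le K$ and $\|\sigma(x,u)\|\le K$.
Each of the functions $g=b$ and $g=\sigma$ is differentiable in $x$, and satisfies
$\Lip(g)\le K$ and
\[
\|g(y,u)-g(x,u)-D_xg(x,u)(y-x)\|\;\le\;K|y-x|^{p}
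\qquad\forall\,x,y\in\R^d\,,\ u\in U\,.
\]
\end{itemize}

\smallskip
\noindent\emph{Asymptotic Flatness Hypothesis:}
For $x\ne y$ write $\eta=y-x$, $\Delta b=b^w(y,u)-b^w(x,u)$ and
$\Delta\sigma=\sigma(y,u)-\sigma(x,u)$.
The next conditions are required for all $x\neq y$, $u\in U$ and $|w|\le k$.
\begin{itemize}
\item[(A2)]
$\ 2\,\eta\cdot\Delta b+\|\Delta\sigma\|^2
-|\eta|^{-2}\,|(\Delta\sigma)\transp\eta|^2\;\le\;-2c\,|\eta|^2$.
\smallskip
\item[(A2$_\alpha$)]
$\ 2\,\eta\cdot\Delta b+\|\Delta\sigma\|^2
-(1-\alpha)\,|\eta|^{-2}\,|(\Delta\sigma)\transp\eta|^2\;\le\;-2c\,|\eta|^2$.
\end{itemize}

For $k=0$, (A2) is hypothesis (B3)(i) of \cite{ABK13}, after a linear change of
coordinates that turns the positive definite matrix appearing there into the
identity.
The stronger form (A2$_\alpha$) only serves to specify a rate.
The two coincide when $\sigma$ does not depend on $x$.

By (A2) we have $\eta\cdot\Delta b\le-c|\eta|^2$.
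Hence there is a constant $k_0=k_0(c,K,k)$ such that
\begin{equation}\label{lyap}
L^{u,w}\cV\;\le\;k_0-c\,\cV\qquad\forall\,u\in U\,,\ |w|\le k\,.
\end{equation}
If $X$ and $X'$ solve \eqref{sde} with the same $u$, $w$ and $W$, starting from $x$
and $x'$, then It\^o's formula, (A2) and \eqref{lyap} give
\begin{equation}\label{moments}
\Exp\,|X_t-X'_t|\;\le\;\E^{-ct}|x-x'|\,,\qquad
\Exp\,\cV(X_t)\;\le\;\frac{k_0}{c}+\E^{-ct}\,\cV(x)\,.
\end{equation}

\subsection{The payoff}
Given a continuous $f\colon\R^d\times\R^m\times U\to\R$, define
\begin{equation}\label{F}
F[g](x)\df\min_{u\in U}\;
\Bigl[L^ug(x)+f\bigl(x,\sigma\transp(x,u)\nabla g(x),u\bigr)\Bigr]\,.
\end{equation}

\noindent\emph{Semiconcavity Hypothesis:}
\begin{itemize}
\item[(A3)]
We have $|f(x',z',u)-f(x,z,u)|\le K|x'-x|+k|z'-z|$.
For each $(x,z,u)$ there exists $(a,w)\in\R^d\times\R^m$ such that, for all
$(x',z')$,
\begin{multline}\label{semiconcave}
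f(x',z',u)\;\le\;f(x,z,u)+a\cdot(x'-x)+w\cdot(z'-z)\\
+K\bigl(|x'-x|^p+|z'-z|^2\bigr)\,.
\end{multline}
\end{itemize}
The Lipschitz bound forces $|a|\le K$ and $|w|\le k$ in \eqref{semiconcave}.

In ergodic control, $k=0$ and $f=h(x,u)$ is the running cost.
Then (A3) says that $h$ is Lipschitz and semiconcave, with exponent $p$, in $x$.
This holds, for a suitable $K$, whenever $\nabla_xh$ is bounded and
$\alpha$-H\"older in $x$, uniformly in $u$.

In a zero-sum game, $w$ ranges over a compact convex set
$\widetilde U\subset\{|w|\le k\}$, there is a continuous running payoff $h(x,u,w)$,
and
\begin{equation}\label{gamef}
f(x,z,u)\;=\;\max_{w\in\widetilde U}\;\bigl[w\cdot z+h(x,u,w)\bigr]\,.
\end{equation}
Then $F[g]=\min_u\max_w\,[L^{u,w}g+h]$ is the upper Isaacs operator.

\begin{lemma}\label{L2.1}
Suppose that $\nabla_xh$ is bounded, $\alpha$-H\"older in $x$ and Lipschitz in $w$,
uniformly in the other variables.
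Suppose also that $w\mapsto h(x,u,w)+\lambda_0|w|^2$ is concave for some
$\lambda_0>0$ and all $(x,u)$.
Then \eqref{gamef} satisfies \textup{(A3)} for some $K$.
\end{lemma}

\begin{proof}
The Lipschitz bound is clear.
Let $w$ attain the maximum in \eqref{gamef} and set $a=\nabla_xh(x,u,w)$.
For $w'\in\widetilde U$ and $r=|w'-w|$, the hypotheses give
\begin{multline*}
w'\cdot z'+h(x',u,w')\;\le\;f(x,z,u)+a\cdot(x'-x)+w\cdot(z'-z)+C|x'-x|^p\\
-\lambda_0r^2+r\bigl(|z'-z|+C|x'-x|\bigr)\,.
\end{multline*}
Since $r\le2k$, the second line is at most a constant multiple of
$|z'-z|^2+\min\{|x'-x|,|x'-x|^2\}$.
This implies \eqref{semiconcave}.
\end{proof}

\begin{remark}\label{R2.1}
If (A1) and (A3) hold for some $\alpha$, they hold for every smaller $\alpha>0$ with
$2K$ in place of $K$; for distances larger than one use the Lipschitz bounds.
Also, (A2) implies (A2$_\alpha$), with $c/2$ in place of $c$, as soon as
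$\alpha\Lip(\sigma)^2\le c$.
So under (A1)--(A3) we can always arrange (A2$_\alpha$) by decreasing $\alpha$.
\end{remark}

\subsection{The ergodic equation}
We use the following result from \cite{BuckLi,Peng}, which needs only the continuity
and the Lipschitz bounds of $b$, $\sigma$ and $f$.
For Lipschitz $\varphi_0$, the problem $\partial_tv=F[v]$, $v(0,\cdot)=\varphi_0$,
has a unique continuous viscosity solution with at most linear growth in $x$ on
bounded time intervals.
We denote it by $S_t\varphi_0(x)$.
It equals $\inf_uY_0$, where $u$ is adapted to $W$, the process $X$ solves
\eqref{sde} with $w=0$ and $X_0=x$, and $(Y,Z)$ solves the backward equation
\[
Y_s\;=\;\varphi_0(X_t)+\int_s^tf(X_r,Z_r,u_r)\,\D r-\int_s^tZ_r\cdot\D W_r\,,
\qquad 0\le s\le t\,.
\]
The maps $S_t$ form a semigroup on Lipschitz functions, and commute with the addition
of constants.
The next two results are of a standard kind (cf.\ \cite{CFP,LLLZ}).

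\begin{lemma}\label{L2.2}
Assume \textup{(A1)--(A3)}. For Lipschitz $\varphi_0$ and $\varphi_1$ we have
\begin{align}
\Lip(S_t\varphi_0)&\;\le\;\max\bigl\{\Lip(\varphi_0),\,\Lip(f)/c\bigr\}\,,
\label{lip}\\
|S_t\varphi_0-S_t\varphi_1|&\;\le\;\sup\,|\varphi_0-\varphi_1|\,,\label{sup}\\
|S_t\varphi_0-S_t\varphi_1|&\;\le\;\|\varphi_0-\varphi_1\|_{\cV}\,
\bigl(k_0/c+\E^{-ct}\,\cV\bigr)\,.\label{weighted}
\end{align}
\end{lemma}

\begin{proof}
Fix $u$, and let $(X,Y,Z)$ and $(X',Y',Z')$ correspond to $(x,\varphi_0)$ and
$(x',\varphi_1)$.
Write $f(X',Z,u)-f(X',Z',u)=w\cdot(Z-Z')$ with a progressively measurable $w$ such
that $|w|\le k$.
Under the measure for which $W-\int w\,\D r$ is a Wiener process, $X$ and $X'$ solve
\eqref{sde} with this $w$, and
\[
Y_0-Y_0'\;=\;\Exp\Bigl[\varphi_0(X_t)-\varphi_1(X'_t)
+\int_0^t\bigl(f(X_r,Z_r,u_r)-f(X'_r,Z_r,u_r)\bigr)\,\D r\Bigr]\,.
\]
All three estimates now follow from \eqref{moments}, which is uniform in $u$.
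\end{proof}

Let $\mathcal K$ be the set of functions $g$ with $g(0)=0$ and $\Lip(g)\le K/c$.
It is convex, and compact in the norm $\|\cdot\|_{\cV}$.

\begin{theorem}\label{T2.1}
Assume \textup{(A1)--(A3)}.
There is exactly one $\beta\in\R$ for which the equation
\begin{equation}\label{ergodic}
F[\varphi^*]\;=\;\beta
\end{equation}
has a Lipschitz viscosity solution.
A solution exists in $\mathcal K$, and $|\beta|\le C(c,K,k)$.
\end{theorem}

\begin{proof}
A Lipschitz function $\varphi^*$ solves \eqref{ergodic} if and only if
$S_t\varphi^*=\varphi^*+\beta t$ for all $t\ge0$.
Thus \eqref{weighted} gives the uniqueness of $\beta$.
By Lemma~\ref{L2.2}, the maps $g\mapsto S_tg-S_tg(0)$ form a semigroup of continuous
maps of $\mathcal K$.
By Schauder's theorem, their sets of fixed points for $t=2^{-n}$ form a decreasing
sequence of nonempty compact sets.
A point $\varphi^*$ in the intersection is fixed for all $t$, by continuity in $t$.
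The function $t\mapsto S_t\varphi^*(0)$ is additive and continuous, hence of the form
$\beta t$.
Finally, linearizing $f$ around $z=0$ as in Lemma~\ref{L2.2} and using
\eqref{moments} bounds $\beta=S_1\varphi^*(0)$ by a constant that depends on $c$, $K$,
$k$ and $\max_u|f(0,0,u)|$.
We include the bound $\max_u|f(0,0,u)|\le K$ in (A3); it can always be met by
enlarging $K$.
\end{proof}

We do not assert that the solution of \eqref{ergodic} is unique up to a constant.

\section{Relative Value Iteration}
For Lipschitz $\varphi_0$, the relative value iteration is
\begin{equation}\label{RVI}
\partial_t\varphi(t,x)\;=\;F[\varphi(t,\cdot)](x)-\varphi(t,0)\,,
\qquad\varphi(0,\cdot)=\varphi_0\,.
\end{equation}
We understand it in the viscosity sense, so that
$\varphi(t,x)+\int_0^t\varphi(s,0)\,\D s=S_t\varphi_0(x)$.
The value iteration is $\ophi(t,\cdot):=S_t\varphi_0-\beta t$.
Solving the resulting scalar equation at $x=0$, as in \cite{AB12}, shows that
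\eqref{RVI} has the unique solution
\begin{equation}\label{link}
\varphi(t,x)\;=\;\ophi(t,x)-\int_0^t\E^{s-t}\,\ophi(s,0)\,\D s+\beta(1-\E^{-t})\,.
\end{equation}

The main step is the following estimate for classical solutions.
Its constant involves neither a lower bound on $\sigma\sigma\transp$ nor the second
derivatives of the solutions.

\begin{lemma}\label{L3.1}
Assume \textup{(A1)}, \textup{(A2$_\alpha$)} and \textup{(A3)}.
Let $\phi\in C^2(\R^d)$ satisfy $F[\phi]=\beta$, and let
$v\in C([0,\infty)\times\R^d)\cap C^{1,2}((0,\infty)\times\R^d)$ satisfy
$\partial_tv=F[v]-\beta$.
Suppose that $|\nabla\phi|$, $|\nabla v|$ and $|v-\phi|$ are bounded by a constant
$\Lambda\ge1$.
Then
\begin{equation}\label{key}
|v(T',x)-v(T,x)|\;\le\;C\,(T'-T)\,T^{-\alpha/p}\,\cV(x)
\qquad\forall\,T'\ge T\ge1\,,\ x\in\R^d\,,
\end{equation}
where $C$ depends only on $\alpha$, $c$, $K$, $k$ and $\Lambda$.
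\end{lemma}

\begin{proof}
It is enough to prove that
\begin{equation}\label{onesided}
v(T',x)-v(T,x)\;\le\;C\,|T'-T|\,T^{-\alpha/p}\,\cV(x)
\end{equation}
for all distinct $T,T'\ge1$, in either order.

\smallskip
\noindent\emph{Step 1: the test function.}
Set $\lambda=26K$ and $R=4\Lambda\lambda$, and let
\[
\delta\df\frac{T'-T}{T}\,,\qquad
\kappa\df\tfrac12\,\E^{-R}\,T^{-1/p}\operatorname{sgn}\delta\,,\qquad
\eps\df\frac{\delta}{\kappa}\;=\;2\E^{R}\,|T'-T|\,T^{-\alpha/p}\,.
\]
In Step~6 we choose constants $A$, $B$, $M$ and $\eps_0$, in this order, subject to
\begin{equation}\label{constraints}
A\ge1\,,\quad B\ge A\Lambda^2+4\Lambda\E^R\,,\quad M\ge1\,,\quad
0<\eps_0\le\tfrac12\min\{\E^{-R},A^{-1}\}\,.
\end{equation}
The left side of \eqref{onesided} is at most $2\Lambda$, so we may assume
$\eps\le\eps_0$.
Until Step~6, $C$ denotes constants that depend only on $\alpha,c,K,k,\Lambda$, and
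not on $A$, $B$ or $M$.

For $x_1,x_2,x_3\in\R^d$ and $\ell\in[\E^{-R},\E^R]$, define
\begin{gather*}
\mu\df\eps\ell\,,\qquad\eta\df x_2-x_1\,,\qquad
\zeta\df(1-\mu)x_1+\mu x_2-x_3\,,\\
n\df(|\eta|^2+\kappa^2)^{1/2}\,,\qquad P\df n^p\,,\qquad\rho\df A\eps P\,,\qquad
H(\ell)\df\frac{\ell\ln\ell-\ell}{\lambda}\,.
\end{gather*}
Note that $\mu\le\frac12$. For $t\in[0,T]$, let
\begin{align*}
G&\df(1-\mu)\,v\bigl((1+\delta)t,x_1\bigr)+\mu\,\phi(x_2)-v(t,x_3)\,,\\
\Theta&\df G-\frac{|\zeta|^2}{\rho}
-\eps\Bigl[H(\ell)+BP+M|\kappa|^p\bigl(\cV(x_1)+2k_0t\bigr)\Bigr]\,.
\end{align*}
Since $|\eta|\le1+P$, \eqref{constraints} shows that every $\Lambda$-Lipschitz
function $g$ satisfies
\[
(1-\mu)g(x_1)+\mu g(x_2)-g(x_3)\;\le\;\Lambda|\zeta|+2\Lambda\mu|\eta|
\;\le\;\frac{|\zeta|^2}{2\rho}+\frac{\eps BP}{2}+C\eps\,.
\]
Take $g=\phi$ and use $|v-\phi|\le\Lambda$.
It follows that $\Theta\to-\infty$ as $|x_1|+|x_2|+|x_3|\to\infty$, uniformly in
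$(t,\ell)$.
Hence $\Theta$ attains its maximum.
Taking $g=v(0,\cdot)$ gives
\begin{equation}\label{initial}
\Theta\;\le\;C\eps\qquad\text{at }t=0\,.
\end{equation}
Suppose that the maximum is attained at a point with $t>0$.
We work at this point in Steps 2--6 and derive a contradiction.

\smallskip
\noindent\emph{Step 2: first order conditions.}
Let $v_1=v((1+\delta)t,\cdot)$, $v_2=\phi$, $v_3=v(t,\cdot)$ and
$q_i=\nabla v_i(x_i)$.
Differentiate $\Theta$ in $x_3$, in $x_2$, and along a common translation of the
three points.
This gives
\begin{gather}
q_3\;=\;\frac{2\zeta}{\rho}\,,\qquad
\Bigl(B-\frac{A|q_3|^2}{4}\Bigr)\,p\,n^{p-2}\eta\;=\;\ell\,(q_2-q_3)\,,
\label{foc1}\\
(1-\mu)q_1+\mu q_2-q_3\;=\;2\eps M|\kappa|^p\,x_1\,.\label{foc2}
\end{gather}
By \eqref{constraints} and \eqref{foc1}, $p\,n^{p-2}|\eta|\le\frac12$.
This is impossible if $|\eta|\ge1$, because $|\kappa|\le1$. Therefore
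\begin{equation}\label{sizes}
|\eta|\le1\,,\qquad n^2\le2P\le4\,,\qquad\eps P\le\rho\le1\,,\qquad
|\zeta|\le\tfrac12\Lambda\rho\,.
\end{equation}
Next,
\[
\eps^{-1}\partial_\ell\Theta\;=\;
v_2(x_2)-v_1(x_1)-q_3\cdot\eta-\lambda^{-1}\ln\ell\,.
\]
The first three terms add up to at most $3\Lambda$ in absolute value, whereas
$R/\lambda=4\Lambda$.
So $\ell$ is an interior point of $[\E^{-R},\E^R]$.

\smallskip
\noindent\emph{Step 3: use of the equations.}
We introduce two speeds and two weights,
\[
r_1\df1+\delta\,,\quad r_2\df1-\frac{(1-\mu)\kappa}{\ell}\,,\qquad
\omega_1\df(1-\mu)r_1\,,\quad\omega_2\df\mu r_2\,.
\]
They satisfy
\begin{equation}\label{speeds}
|r_i-1|\le\E^R|\kappa|\le\tfrac12\,,\qquad\omega_1+\omega_2=1\,,\qquad
|\omega_2-\mu|\le\eps|\kappa|\,.
\end{equation}
The speed $r_2$ is at our disposal because $F[\phi]-\beta=0$. We obtain
\begin{equation}\label{Gt}
\partial_tG\;=\;\omega_1F[v_1](x_1)+\omega_2F[v_2](x_2)-F[v_3](x_3)\,.
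\end{equation}
Let $u$ attain the minimum in $F[v_3](x_3)$.
Put $\sigma_i=\sigma(x_i,u)$ and $z_i=\sigma_i\transp q_i$.
Let $(a,w)$ be given by (A3) at $(x_3,z_3,u)$, and put $b_i=b^w(x_i,u)$.
By \eqref{Gt} and \eqref{semiconcave},
\begin{equation}\label{Gt2}
\partial_tG\;\le\;\omega_1L^{u,w}v_1(x_1)+\omega_2L^{u,w}v_2(x_2)
-L^{u,w}v_3(x_3)+\mathcal R\,,
\end{equation}
where
\[
\mathcal R\df K|\omega_1x_1+\omega_2x_2-x_3|
+K\sum_{i=1}^2\omega_i\bigl(|x_i-x_3|^p+|z_i-z_3|^2\bigr)\,.
\]

Set $\xi=\sqrt{r_2}\,z_2-\sqrt{r_1}\,z_1$ and $\gamma=\lambda\ell\xi\in\R^m$.
In the space of the variables $(x_1,x_2,x_3,\ell)$ consider the constant vectors
\[
e_0\df(r_1b_1,\,r_2b_2,\,b_3,\,0)\,,\qquad
e_j\df\bigl(\sqrt{r_1}\,\sigma_1^j,\,\sqrt{r_2}\,\sigma_2^j,\,\sigma_3^j,\,
\gamma_j\bigr)\,,\quad1\le j\le m\,,
\]
where $\sigma_i^j$ is the $j$th column of $\sigma_i$.
Define the constant coefficient operator
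$\cA:=\partial_{e_0}+\frac12\sum_{j=1}^m\partial_{e_j}^2$.
For a scalar or vector function $g$, let $\Sigma_g$ be the matrix with columns
$\partial_{e_1}g,\dots,\partial_{e_m}g$.
Direct differentiation gives
\[
\cA G\;=\;\omega_1L^{u,w}v_1(x_1)+\omega_2L^{u,w}v_2(x_2)-L^{u,w}v_3(x_3)
+\lambda\mu|\xi|^2\,.
\]
The last term equals $\eps\gamma\cdot\xi$ and comes from the mixed derivatives in
$\ell$ and $x_1$, $x_2$.
Also $\eps\cA H=\frac12\lambda\mu|\xi|^2$, and
$\cA\cV(x_1)\le2k_0-\frac c2\cV(x_1)$ by \eqref{lyap}.
At the maximum we have $\partial_t\Theta\ge0\ge\cA\Theta$.
Writing $\cV=\cV(x_1)$, we deduce from \eqref{Gt2} that
\begin{equation}\label{master}
0\;\le\;\mathcal R-13K\mu|\xi|^2+\cA\Bigl(\frac{|\zeta|^2}{\rho}\Bigr)
+\eps B\,\cA P-\frac c2\,\eps M|\kappa|^p\,\cV\,.
\end{equation}

\smallskip
\noindent\emph{Step 4: the remainder $\mathcal R$.}
Let $\vartheta\in\{\mu,\omega_2\}$ and $\hat x=(1-\vartheta)x_1+\vartheta x_2$.
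By \eqref{sizes} and \eqref{speeds}, $\vartheta\le C\eps$ and
$|\hat x-x_3|\le|\zeta|+\eps|\kappa||\eta|\le C\rho$.
Let $g$ be the identity map, $b^w(\cdot,u)$ or $\sigma(\cdot,u)$.
When we expand $g(x_1)$ and $g(x_2)$ around $\hat x$ by (A1), the linear terms cancel,
so that
\begin{equation}\label{taylor}
\|(1-\vartheta)g(x_1)+\vartheta g(x_2)-g(x_3)\|
\;\le\;C\vartheta|\eta|^p+C|\hat x-x_3|\;\le\;C\rho\,.
\end{equation}
We also have $|x_1-x_3|\le|\zeta|+\mu|\eta|$ and $|x_2-x_3|\le|\zeta|+|\eta|$.
Thus the terms of $\mathcal R$ that do not contain the $z_i$ are bounded by $C\rho$.

Let $\bar z=(1-\mu)z_1+\mu z_2$.
By \eqref{foc2} and the bounds on $\sigma$,
\[
|\bar z-z_3|\;\le\;C\bigl(|\zeta|+\eps|\eta|+\eps M|\kappa|^p|x_1|\bigr)\,.
\]
Since $\omega_1\mu^2+\omega_2\le3\mu$,
\[
\sum_{i=1}^2\omega_i|z_i-z_3|^2\;\le\;6\mu|z_2-z_1|^2+2|\bar z-z_3|^2\,.
\]
Moreover $|z_2-z_1|\le|\xi|+C|\kappa|$, and $\mu\kappa^2\le C\rho$. Altogether,
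\begin{equation}\label{R}
\mathcal R\;\le\;12K\mu|\xi|^2+C\rho+C\eps^2M^2|\kappa|^p\,\cV\,.
\end{equation}

\smallskip
\noindent\emph{Step 5: the penalty terms.}
We have $\cA\eta=r_2b_2-r_1b_1$ and
$\Sigma_\eta=\sqrt{r_2}\,\sigma_2-\sqrt{r_1}\,\sigma_1$. Hence
\begin{equation}\label{eta}
|\cA\eta-(b_2-b_1)|\le C|\kappa|\cV^{1/2}\,,\quad
\|\Sigma_\eta-(\sigma_2-\sigma_1)\|\le C|\kappa|\,,\quad
\|\Sigma_\eta\|\le Cn\,.
\end{equation}
By the chain rule,
\[
\cA P\;=\;\frac p2\,n^{p-2}\Bigl[2\,\eta\cdot\cA\eta+\|\Sigma_\eta\|^2
-(1-\alpha)\,n^{-2}\,|\Sigma_\eta\transp\eta|^2\Bigr]\,.
\]
Replacing $\cA\eta$ by $b_2-b_1$ and $\Sigma_\eta$ by $\sigma_2-\sigma_1$ changes the
bracket by at most $Cn|\kappa|\cV^{1/2}$.
If $\eta\ne0$, replacing $n^{-2}$ by $|\eta|^{-2}$ then changes it by at most
$K^2\kappa^2$.
By (A2$_\alpha$), and since $|\kappa|\le n$, the bracket is at most
$-2cn^2+Cn|\kappa|\cV^{1/2}$.
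This also holds if $\eta=0$.
Young's inequality and \eqref{eta} now yield
\begin{equation}\label{P}
\cA P\le-\frac c2\,P+C|\kappa|^p\cV\,,\qquad
|\cA P|\le C\bigl(P+|\kappa|^p\cV\bigr)\,,\qquad\|\Sigma_P\|\le CP\,.
\end{equation}

For $\zeta$ we compute
\begin{align*}
\cA\zeta&\;=\;\omega_1b_1+\omega_2b_2-b_3+\eps\,\Sigma_\eta\gamma\,,\\
\Sigma_\zeta&\;=\;(1-\mu)\sqrt{r_1}\,\sigma_1+\mu\sqrt{r_2}\,\sigma_2-\sigma_3
+\eps\,\eta\gamma\transp\,.
\end{align*}
In the second line substitute $\sqrt r=\frac12(1+r)-\frac12(\sqrt r-1)^2$.
The squares contribute at most $C\eps\kappa^2\le C\rho$.
The other terms containing the $\sigma_i$ form the average of the two expressions
estimated in \eqref{taylor}, for $\vartheta=\mu$ and $\vartheta=\omega_2$.
Consequently
\begin{equation}\label{zeta}
|\cA\zeta|+\|\Sigma_\zeta\|\;\le\;C\bigl(\rho+\eps n|\gamma|\bigr)\,.
\end{equation}
The chain rule also gives
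\[
\cA\Bigl(\frac{|\zeta|^2}{\rho}\Bigr)\;=\;
\frac{2\zeta}{\rho}\cdot\cA\zeta-\frac{|\zeta|^2}{\rho^2}\,\cA\rho
+\frac1\rho\,\Bigl\|\Sigma_\zeta-\frac{\zeta}{\rho}\,\Sigma_\rho\Bigr\|^2\,.
\]
By \eqref{sizes}, $|\zeta|/\rho\le\Lambda/2$, and
\[
\eps n|\gamma|\;\le\;\rho+\frac{\eps^2n^2|\gamma|^2}{\rho}\,,\qquad
\frac{\eps^2n^2|\gamma|^2}{\rho}\;\le\;\frac{2\eps|\gamma|^2}{A}
\;\le\;\frac CA\,\mu|\xi|^2\,.
\]
Together with \eqref{P} and \eqref{zeta}, these imply
\begin{equation}\label{pen}
\cA\Bigl(\frac{|\zeta|^2}{\rho}\Bigr)\;\le\;
CA\eps\bigl(P+|\kappa|^p\cV\bigr)+\frac CA\,\mu|\xi|^2\,.
\end{equation}

\smallskip
\noindent\emph{Step 6: conclusion.}
Insert \eqref{R}, \eqref{P} and \eqref{pen} into \eqref{master}.
For a constant $C_1=C_1(\alpha,c,K,k,\Lambda)$ we get
\begin{multline*}
0\;\le\;\Bigl(\frac{C_1}{A}-K\Bigr)\mu|\xi|^2
+\Bigl(C_1A-\frac{cB}{2}\Bigr)\eps P\\
+\Bigl(C_1(A+B)+C_1\eps M^2-\frac{cM}{2}\Bigr)\eps|\kappa|^p\,\cV\,.
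\end{multline*}
In addition to \eqref{constraints}, require
\[
A\ge C_1\,,\qquad cB\ge2C_1A\,,\qquad cM\ge2C_1(A+B)+4\,,\qquad
C_1\eps_0M^2\le1\,.
\]
The right side is then negative, which is a contradiction.

So the maximum of $\Theta$ is attained at $t=0$, and \eqref{initial} holds for all
$t\in[0,T]$.
Evaluate $\Theta$ at $t=T$, $x_1=x_2=x_3=x$ and $\ell=1$.
Since $|\kappa|^pT\le1$, we obtain $v(T',x)-v(T,x)\le C\eps\,\cV(x)$, where $C$ now
absorbs $B$ and $M$.
This is \eqref{onesided}.
\end{proof}

We next remove the smoothness assumption on the solutions.

\begin{lemma}\label{L3.2}
Assume \textup{(A1)}, \textup{(A2$_\alpha$)} and \textup{(A3)}.
There is a solution $\varphi^*\in\mathcal K$ of \eqref{ergodic} such that, for every
bounded Lipschitz $g$, the function $v(t,\cdot)=S_t(\varphi^*+g)-\beta t$ satisfies
\eqref{key}.
The constant depends only on $\alpha,c,K,k$ and on bounds for $\sup|g|$ and $\Lip(g)$.
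\end{lemma}

\begin{proof}
For $0<\nu\le d^{-1/2}$ replace $\sigma$ by the $d\times(m+d)$ matrix $(\sigma,\nu I)$,
and let $f$ ignore the last $d$ components of $z$.
The hypotheses still hold, with $K+1$ in place of $K$, and $\Lip(f)$ is unchanged.
Let $S^\nu_t$ be the corresponding semigroup.
The proof of Theorem~\ref{T2.1} provides $\varphi^\nu\in\mathcal K$ and $\beta^\nu$ with
$S^\nu_t\varphi^\nu=\varphi^\nu+\beta^\nu t$.
Set $v^\nu(t,\cdot)=S^\nu_t(\varphi^\nu+g)-\beta^\nu t$.
By Lemma~\ref{L2.2},
\[
\Lip(v^\nu)\;\le\;K/c+\Lip(g)\,,\qquad|v^\nu-\varphi^\nu|\;\le\;\sup|g|\,.
\]

The new equation is uniformly parabolic, with locally Lipschitz coefficients and
Lipschitz dependence on the gradient.
Its viscosity solutions therefore have locally H\"older continuous spatial gradients
for $t>0$ \cite{CKS}.
Regarding this gradient as given, we have a uniformly parabolic Bellman equation whose
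data are locally H\"older continuous, uniformly in $u$.
By the Evans--Krylov theory, viscosity solutions of such equations are of class
$C^{1,2}$ in the interior \cite{Wang}.
This applies to $v^\nu$ and to $\varphi^\nu$.
By Lemma~\ref{L3.1}, $v^\nu$ satisfies \eqref{key} with a constant independent of $\nu$.

Choose $\nu_j\downarrow0$ such that $\varphi^{\nu_j}$ converges to some $\varphi^*$ in
$\mathcal K$.
By the stability of forward and backward equations with Lipschitz coefficients,
$S^\nu_t\chi(x)-S_t\chi(x)\to0$ as $\nu\to0$, uniformly over functions $\chi$ with a
given Lipschitz bound.
Combining this with \eqref{weighted}, we see first that $\beta^{\nu_j}\to\beta$ and
that $\varphi^*$ solves \eqref{ergodic}, and then that $v^{\nu_j}\to v$ pointwise.
Hence $v$ satisfies \eqref{key}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T3.1}
Assume \textup{(A1)--(A3)}, and let $\varphi_0$ be Lipschitz.
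There is a Lipschitz viscosity solution $\varphi_\infty$ of \eqref{ergodic} such that,
as $t\to\infty$,
\[
\ophi(t,\cdot)\;\to\;\varphi_\infty\qquad\text{and}\qquad
\varphi(t,\cdot)\;\to\;\varphi_\infty-\varphi_\infty(0)+\beta
\]
in the norm $\|\cdot\|_{\cV}$, and in particular uniformly on compact sets.
If \textup{(A2$_\alpha$)} holds, then for $t\ge1$ and $0\le s\le1$,
\begin{align}
\|\ophi(t+s,\cdot)-\ophi(t,\cdot)\|_{\cV}&\;\le\;C\,t^{-\alpha/(1+\alpha)}\,,
\label{rate1}\\
|\varphi(t,0)-\beta|&\;\le\;C\,t^{-\alpha/(1+\alpha)}\,.\label{rate2}
\end{align}
The constant $C$ depends only on $\alpha,c,K,k$ and on bounds for $\Lip(\varphi_0)$ and
$|\varphi_0(0)|$.
It does not depend on $d$, $m$ or $U$.
\end{theorem}

\begin{proof}
By Remark~\ref{R2.1} we may assume (A2$_\alpha$).
Let $\varphi^*$ be as in Lemma~\ref{L3.2}.
By Lemma~\ref{L2.2} there is a constant $C_2$ such that
\begin{equation}\label{orbit}
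\Lip(\ophi)\;\le\;C_2\,,\qquad
|\ophi(t,\cdot)-\varphi^*|\;\le\;C_2\bigl(1+\E^{-ct}\cV\bigr)
\qquad\forall\,t\ge0\,.
\end{equation}
Fix $t\ge2$, and let $g$ be the truncation of $\ophi(t/2,\cdot)-\varphi^*$ at the
levels $\pm C_2$.
Then $\sup|g|$ and $\Lip(g)$ are bounded independently of $t$, and
\[
\|\ophi(t/2,\cdot)-\varphi^*-g\|_{\cV}\;\le\;C_2\,\E^{-ct/2}\,.
\]
Let $v$ be the function associated with $g$ in Lemma~\ref{L3.2}.
By \eqref{weighted},
$\|\ophi(t/2+r,\cdot)-v(r,\cdot)\|_{\cV}\le C\E^{-ct/2}$ for all $r\ge0$.
Applying \eqref{key} with $T=t/2$, we obtain
\begin{equation}\label{increments}
\|\ophi(t+s,\cdot)-\ophi(t,\cdot)\|_{\cV}\;\le\;C\,(1+s)\,t^{-\alpha/p}
\qquad\forall\,s\ge0\,.
\end{equation}
By \eqref{orbit} this also holds for $0<t<2$.
This proves \eqref{rate1}.
From \eqref{link},
\[
\varphi(t,0)-\beta\;=\;\int_0^t\E^{s-t}\bigl(\ophi(t,0)-\ophi(s,0)\bigr)\,\D s
+\E^{-t}\bigl(\ophi(t,0)-\beta\bigr)\,.
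\]
Using \eqref{orbit} for $s\le t/2$ and \eqref{increments} for $s\ge t/2$ gives
\eqref{rate2}.

By \eqref{orbit} and the Arzel\`a--Ascoli theorem, there are times $t_j\to\infty$ and a
Lipschitz function $\varphi_\infty$ with
$\|\ophi(t_j,\cdot)-\varphi_\infty\|_{\cV}\to0$.
For each $s\ge0$, \eqref{weighted} and \eqref{increments} give
\[
S_s\varphi_\infty-\beta s\;=\;\lim_{j\to\infty}\ophi(t_j+s,\cdot)\;=\;\varphi_\infty\,.
\]
So $\varphi_\infty$ solves \eqref{ergodic}.
By \eqref{weighted} once more,
\[
\sup_{t\ge t_j}\,\|\ophi(t,\cdot)-\varphi_\infty\|_{\cV}
\;\le\;(1+k_0/c)\,\|\ophi(t_j,\cdot)-\varphi_\infty\|_{\cV}
\;\xrightarrow[j\to\infty]{}\;0\,.
\]
The convergence of $\varphi(t,\cdot)$ follows from \eqref{link}.
\end{proof}

\begin{remark}
By Lemma~\ref{L2.1}, the theorem applies to the games described there.
By Remark~\ref{R2.1}, (A1)--(A3) alone give \eqref{rate1} and \eqref{rate2} with some
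positive exponent.
These rates concern the increments and the estimate of $\beta$.
We claim no rate for the distance to $\varphi_\infty$.
\end{remark}

\section{Risk-Sensitive Control}
We now take $w=0$ in \eqref{sde}, a running cost $h(x,u)$ and a risk parameter
$\theta>0$.
The finite horizon risk-sensitive value is
\[
J(t,x)\df\frac1\theta\,\ln\,\inf_u\;
\Exp_x\biggl[\exp\biggl(\theta\int_0^th(X_s,u_s)\,\D s\biggr)\biggr]\,.
\]
The multiplicative relative value iteration of \cite{ABK13} reads
\begin{equation}\label{mRVI}
\partial_t\psi\;=\;\min_{u\in U}\,\bigl[L^u\psi+\theta h(x,u)\psi\bigr]
-\psi\,\ln\psi(t,0)\,,\qquad\psi(0,\cdot)=\E^{\theta\varphi_0}\,.
\end{equation}
As in \cite{ABK13,FlemingMcE}, a logarithmic transformation and a gradient bound reduce
it to a game with a compact action set for the maximizer.
Condition \eqref{small} below takes the place of (B3)(ii) in \cite{ABK13}, which
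involves the inverse of $\sigma\sigma\transp$.
It holds for every $\theta$ and every Lipschitz $\varphi_0$ if $\sigma$ does not depend
on $x$.

\begin{theorem}\label{T4.1}
Assume \textup{(A1)--(A3)} with $k=0$ and $f=h$.
Let $\varphi_0$ be Lipschitz, set $\Lambda=\max\{\Lip(\varphi_0),\,2\Lip(h)/c\}$, and
suppose that
\begin{equation}\label{small}
2\,\theta\,\Lambda\,\Lip(\sigma)\,\sup\|\sigma\|\;\le\;c\,.
\end{equation}
Then $\beta:=\lim_{t\to\infty}J(t,x)/t$ exists and does not depend on $x$.
Equation \eqref{mRVI} has a unique positive continuous viscosity solution $\psi$ whose
logarithm is Lipschitz in $x$, uniformly on bounded time intervals.
As $t\to\infty$, $\psi(t,\cdot)$ converges to $\E^{\theta\beta}\psi^*$ uniformly on
compact sets, where $\psi^*$ is a positive viscosity solution of
\[
\min_{u\in U}\,\bigl[L^u\psi^*+\theta h(x,u)\psi^*\bigr]\;=\;\theta\beta\,\psi^*\,,
\qquad\psi^*(0)=1\,.
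\]
\end{theorem}

\begin{proof}
Redefine $k:=\theta\Lambda\sup\|\sigma\|$ and
\[
f(x,z,u)\df h(x,u)+\max_{|w|\le k}\,\Bigl[w\cdot z-\frac{|w|^2}{2\theta}\Bigr]\,.
\]
The maximum has a $\theta$-Lipschitz gradient in $z$, so (A3) holds after enlarging $K$.
It equals $\frac\theta2|z|^2$ when $\theta|z|\le k$.
By \eqref{small}, $k\Lip(\sigma)\le c/2$.
Hence (A2) holds for this $k$, with $c/2$ in place of $c$.

Let $\varphi$ solve \eqref{RVI}, and let $\beta$ be the constant of Theorem~\ref{T2.1}.
By \eqref{lip}, $\Lip(\varphi)\le\Lambda$.
The spatial gradient $q$ of any test function touching $\varphi$ thus satisfies
$\theta|\sigma\transp q|\le k$.
So, in the viscosity sense,
\[
\partial_t\varphi\;=\;\min_{u\in U}\,
\Bigl[L^u\varphi+h+\frac\theta2\,|\sigma\transp\nabla\varphi|^2\Bigr]-\varphi(t,0)\,.
\]
Equivalently, $\psi=\E^{\theta\varphi}$ solves \eqref{mRVI}.
For any two solutions in the stated class, the functions $\theta^{-1}\ln\psi$ solve
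\eqref{RVI} on a given bounded time interval with a common, possibly larger, value of
$k$.
Uniqueness for \eqref{RVI} does not use (A2), so they coincide.
The convergence follows from Theorem~\ref{T3.1}, with
$\psi^*=\exp\bigl(\theta(\varphi_\infty-\varphi_\infty(0))\bigr)$.

It remains to identify $\beta$.
Let $S^\nu_t$ be as in the proof of Lemma~\ref{L3.2},and let $J^\nu$ be the risk-sensitive value for the matrix $(\sigma,\nu I)$.
The function $S^\nu_t0$ is of class $C^{1,2}$ for $t>0$, and its gradient is bounded by
$\Lambda$.
It solves the dynamic programming equation for $J^\nu$ up to an error of at most
$\frac12\theta\nu^2\Lambda^2$.
The classical verification argument \cite{FlemingSoner} gives
$|S^\nu_t0-J^\nu(t,\cdot)|\le\frac12\theta\nu^2\Lambda^2t$.
As $\nu\to0$, the state processes converge in mean square on $[0,t]$, and their
exponential moments stay bounded, uniformly in $u$.
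Hence $J^\nu\to J$, and $J(t,\cdot)=S_t0$.
By \eqref{weighted}, $J(t,x)-\beta t$ is bounded in $t$.
\end{proof}

\section{Sharpness of the Results}
All examples in this section are deterministic.
In every dimension, $\chi$ denotes a radial function with one fixed smooth profile, such
that $0\le\chi\le1$, $\chi=1$ on $\{|x|\le\frac14\}$, and $\chi$ is supported in
$\{|x|<\frac12\}$.
Given a skew-symmetric matrix $\mathsf J$ of operator norm at most one, we put
\[
u^*(x)\df\chi(x/8)\,(x+\mathsf Jx)\,.
\]
Thus $u^*(x)-x=\mathsf Jx$ for $|x|\le2$.

\subsection{Games for which the iteration is periodic}
Linear transport is the classical obstruction to convergence for Hamilton--Jacobi
equations \cite{BarlesSoug}.
We show that it can occur inside an asymptotically flat game with smooth data.
Let $d=2$ and let $\mathsf J$ be the rotation by $\pi/2$.
The action sets are the discs $|u|\le1+\sup|u^*|$ and $|w|\le1$.
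Consider the games
\begin{align}
\dot x&\;=\;-x+u\,,& h&\;=\;w\cdot\bigl(u-u^*(x)\bigr)\,,\label{game1}\\
\dot x&\;=\;-x+u+w\,,& h&\;=\;\tfrac12|u-u^*(x)|^2-\tfrac12|w|^2\,.\label{game2}
\end{align}
Both are convex in $u$ and concave in $w$, so they satisfy the Isaacs condition.

\begin{theorem}\label{T5.1}
For each of the games \eqref{game1} and \eqref{game2}, the relative value iteration has a
smooth, compactly supported solution which is periodic and nonconstant in time.
\end{theorem}

\begin{proof}
For $|q|\le1$ and $y=u-u^*(x)$, the two Hamiltonians are
\begin{gather*}
(u^*(x)-x)\cdot q+\min_y\,\bigl[y\cdot q+|y|\bigr]\,,\\
(u^*(x)-x)\cdot q+\min_y\,\bigl[y\cdot q+\tfrac12|y|^2\bigr]+\tfrac12|q|^2\,.
\end{gather*}
The values $y=0$ and $y=-q$ are admissible, so both equal $(u^*(x)-x)\cdot q$.
Take a smooth nonradial $\varphi_0$, supported in the unit disc, with $\varphi_0(0)=0$ and
$|\nabla\varphi_0|\le1$.
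Then $\varphi(t,x)=\varphi_0(\E^{t\mathsf J}x)$ satisfies
$\partial_t\varphi=\mathsf Jx\cdot\nabla\varphi$ and $\varphi(t,0)=0$.
It is the required solution.
\end{proof}

\begin{remark}
Game \eqref{game1} is the control problem with running cost $|u-u^*(x)|$.
It satisfies every hypothesis of Theorem~\ref{T3.1} except \eqref{semiconcave}.
In \eqref{game2} the payoff is strongly concave in $w$, but $w$ does not act through the
noise.
Adding a noise term $\nu\,\D W$ to \eqref{game2}, for any $\nu>0$, brings it under
Theorem~\ref{T3.1}.
\end{remark}

\subsection{Optimality of the exponent}
\begin{theorem}\label{T5.2}
Let $\alpha\in(0,1]$.
There are constants $K$ and $c_1>0$ with the following property.
For each large $N$ there is a control problem in $\R^{2N}$ satisfying \textup{(A1)},
\textup{(A2$_\alpha$)} and \textup{(A3)} with $c=1$, $k=0$ and this $K$, and an initial
condition with $\sup|\varphi_0|\le1$ and $\Lip(\varphi_0)\le1$, such that
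\[
\sup_{0\le s\le1}\,\|\ophi(t_N+s,\cdot)-\ophi(t_N,\cdot)\|_{\cV}
\;\ge\;c_1\,t_N^{-\alpha/(1+\alpha)}
\]
for some times $t_N\to\infty$.
\end{theorem}

\begin{proof}
Here $C$ denotes constants independent of $N$, derivatives are measured in operator norm,
and $p'=p/\alpha\ge2$.
Identify $\R^{2N}$ with $\mathbb C^N$, and let $\mathsf J$ be diagonal with entries
$\mathrm ij/N$, $1\le j\le N$.
The curve
\[
\Gamma(\tau)\df\E^{\tau\mathsf J}\,N^{-1/2}(1,\dots,1)
\]
lies on the unit sphere, has speed at most one, and has period $2\pi N$.
For $0<|\tau|\le\pi N$, summing a geometric series gives
\[
|\Gamma(\tau)\cdot\Gamma(0)|\;\le\;\frac1{N|\sin(\tau/2N)|}\;\le\;\frac\pi{|\tau|}\,.
\]
So $|\Gamma(\tau)-\Gamma(\tau')|<1$ implies that $\tau$ and $\tau'$ are within $2\pi$ of
each other, modulo the period.
Define
\[
I(x)\df\int_0^{2\pi N}\chi\bigl(x-\Gamma(\tau)\bigr)\,\D\tau\,,\qquad
g(x)\df\frac1{I(x)}\int_0^{2\pi N}\cos\Bigl(\frac\tau N\Bigr)\,
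\chi\bigl(x-\Gamma(\tau)\bigr)\,\D\tau\,,
\]
the latter on the set $\{I>0\}$.
For fixed $x$, the integrands are supported in an arc of length at most $4\pi$, on which
the cosine varies by at most $C/N$.
Hence $I$ and its first two derivatives are bounded by $C$, and
\[
|g|\le1\,,\qquad|\nabla g|\le\frac{C}{N\,I}\,,\qquad
\bigl|g(\Gamma(\tau))-\cos(\tau/N)\bigr|\le\frac CN\,.
\]
The function $I$ is invariant under $\E^{t\mathsf J}$, vanishes for $|x|\ge\frac32$, and
is at least $\frac12$ on the curve.

Fix smooth functions $\chi_0,\chi_1\colon[0,\infty)\to[0,1]$ such that $\chi_0$ is $0$ on
$[0,\frac18]$ and $1$ on $[\frac14,\infty)$, while $\chi_1$ is $1$ on $[0,\frac14]$ and
$0$ on $[\frac12,\infty)$.
Let $\varphi_0=a_0\,\chi_0(I)\,g$, where $a_0\in(0,1]$ is independent of $N$ and small
enough that $|\nabla\varphi_0|\le1$. Then
\begin{equation}\label{gradex}
|\nabla\varphi_0|^{p'}\;\le\;\chi_1(I)+C_3N^{-p'}
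\end{equation}
for a constant $C_3$ independent of $N$.
Consider the problem
\[
\dot x=-x+u\,,\qquad|u|\le2\,,\qquad h(x,u)=|u-u^*(x)|^p+\chi_1(I(x))\,.
\]
It satisfies the hypotheses with $K$ independent of $N$.
The curve $\Gamma$ can be followed at zero cost, and $h\ge0$.
Therefore $\beta=0$ and $\ophi(t,\Gamma(0))\le\varphi_0(\Gamma(t))$.

For a lower bound, let $v(t,x)=\varphi_0(\E^{t\mathsf J}x)-C_3N^{-p'}t$.
By Young's inequality and \eqref{gradex},
\[
F[v]\;\ge\;\mathsf Jx\cdot\nabla v-|\nabla v|^{p'}+\chi_1(I)\;\ge\;\partial_tv\,.
\]
Integrating along any controlled trajectory shows that $\ophi\ge v$. Thus
\[
\bigl|\ophi(t,\Gamma(0))-a_0\cos(t/N)\bigr|\;\le\;C/N+C_3N^{-p'}t\,.
\]
Let $T_N=a_0N^{p'}/(4C_3)$.
For large $N$ the right side is at most $a_0/2$ on $[T_N/2,T_N]$, and this interval
contains a half period from a maximum of the cosine to a minimum.
Over this half period, of length $\pi N$, the function $\ophi(\cdot,\Gamma(0))$ changes by
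at least $a_0$.
Some increment over a time at most one, starting at a time $t_N\in[T_N/2,T_N]$, is
therefore at least $a_0/(\pi N+1)$ in absolute value.
Since $\cV(\Gamma(0))=2$ and $N\le C\,t_N^{1/p'}$, the proof is complete.
\end{proof}

\end{document}
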